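# Inconsistency and a logarithmic rate for nested median regression at skewed errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The least trimmed median (LTM) and the least median of medians (LMM) are high-breakdown slope estimators that were designed for asymmetric errors. We ask whether they are consistent there, with i.i.d. carriers that give no mass to hyperplanes. They are when the error density is strictly log-concave, but not in general. For carriers with finite variance, the LTM is inconsistent at $\chi^2_1$ errors, and the LMM at every smooth strictly log-convex density on a half-line. Changing the outer scores does not help: every weighting of the lower half of the inner medians that does not collapse onto the smallest ones fails at some bounded unimodal density. Exponential errors are a borderline case. With gaussian carriers the LMM then converges at the rate $1/\sqrt{\log n}$, and in simple regression its limit distribution is an arcsine law.

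**AMS Subject Classification:** 62F35, 62J05, 62E20.

**Key words and phrases:** Arcsine law; asymmetric errors; Fisher consistency; nested L-estimator.

## 1 INTRODUCTION

Consider the linear model
$$y_i=\beta_0^t\mathbf x_i+\alpha+e_i\qquad (i=1,\dots,n)$$
with i.i.d. observations. The carriers $\mathbf x_i\in\mathbb R^{p-1}$ are independent of the errors $e_i\sim F$. Throughout we assume:

**(F)** $F$ has a density $f$ which is positive on an unbounded open interval and zero elsewhere.

**(G)** The distribution of $\mathbf x$ gives zero mass to every affine hyperplane.

Put $r_i(\beta)=y_i-\beta^t\mathbf x_i$ and $h_p=[(n+p+1)/2]$. Croux, Rousseeuw and Van Bael (1996), henceforth CRV, proposed to estimate the slope by minimizing a nested scale of the $r_i(\beta)$. We study the subclass for which they derived maxbias curves:
$$\hat\beta_n=\operatorname*{argmin}_\beta s_n(\beta),\qquad s_n(\beta)=\sum_{k=1}^{h_p}\pi_{nk}\,\{\operatorname{median}_j|r_i(\beta)-r_j(\beta)|\}_{(k)}.\tag{1.1}$$
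Here the median is the order statistic of rank $[n/2]+1$, and any measurable minimizer may be used. The weights $\pi_{nk}\ge0$ sum to one. We suppose that $\sum_k\pi_{nk}\delta_{k/n}$ converges weakly to a probability measure $\mu$ on $(0,\frac12]$, the *outer score*. Equal weights give the LTM, for which $\mu$ is uniform. Putting all weight on $k=h_p$ gives the LMM, for which $\mu=\delta_{1/2}$ and $s_n$ is the scale $S_n$ of Rousseeuw and Croux (1993).

A principal argument for (1.1) is that it involves no estimate of location. CRV therefore recommend it for asymmetric errors, in preference to the least median of squares (LMS) of Rousseeuw (1984). However, their bias theory assumes symmetry, and their influence function takes Fisher consistency as a hypothesis. At a wrong slope, the residual is the error plus independent noise. So the recommendation rests on the following question: *does independent noise always increase a nested median?*

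Earlier work suggests that unimodality should be enough. Fasano, Maronna, Sued and Yohai (2012) proved Fisher consistency of biweight S- and MM-slopes for unimodal densities with a unique mode, symmetric or not. Hössjer, Croux and Rousseeuw (1994) treated generalized S-estimators without symmetry. The known failures are of other kinds. Freedman and Diaconis (1982) use multimodal errors, and Carroll and Welsh (1988) consider estimators that rescale each residual by a function of its carrier. The closest warning comes from Lewis and Thompson (1981), who showed that the densities whose interquantile ranges are never decreased by convolution are the log-concave ones. That result does not decide the question for a given scale, as the S-estimators show.

We will see that the answer is negative. Section 2 proves consistency for symmetric strictly unimodal errors and for strictly log-concave errors. Section 3 shows that at several textbook distributions the true slope is a strict local *maximum* of the asymptotic objective. Section 4 shows that no outer score avoids this. Section 5 finds the limit law of the LMM for gaussian carriers and exponential errors, the model that CRV chose for their asymmetric example. Proofs are in the appendices.

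## 2 CONSISTENCY

For a distribution $K$ on the line, define
$$H_K(r)=\min\{h:K[r-h,r+h]\ge\tfrac12\},\qquad A_K(h)=\{r:H_K(r)\le h\},$$
$$c_K(t)=\min\{h:K(A_K(h))\ge t\},\qquad S_\mu(K)=\int c_K(t)\,d\mu(t).$$
We call $[r-h,r+h]$ a *window*. The function $H_K$ is 1-Lipschitz. Let $F_\beta$ be the distribution of $y-\alpha-\beta^t\mathbf x$. By (F) it is continuous, and its support is an interval.

**Lemma 1.** *(a) Let $K$ be continuous with an interval as support. If $K_n\to K$ uniformly, then $S_\mu(K_n)\to S_\mu(K)$.*

*(b) Almost surely $\hat\beta_n$ is bounded, and each of its limit points minimizes the continuous function $\beta\mapsto S_\mu(F_\beta)$.*

Thus $\hat\beta_n$ is strongly consistent when $\beta_0$ is the only minimizer. When $\beta_0$ is not a minimizer, $\liminf|\hat\beta_n-\beta_0|$ almost surely exceeds a positive constant. We then call $\hat\beta_n$ *strongly inconsistent*.

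**Theorem 1.** *For every $\mu$, the estimator $\hat\beta_n$ is strongly consistent in each of the following cases:*

*(a) $f$ is symmetric and strictly decreasing away from its center;*

*(b) $f$ is strictly log-concave on its support;*

*(c) $F$ is exponential and the carriers are gaussian.*

Part (a) needs neither the spherical carriers nor the monotonicity condition (GF) of CRV. Parts (b) and (c) use a strict version of the Lewis–Thompson ordering.

## 3 DECREASING ERROR DENSITIES

In this section we assume:

**(D)** $f$ vanishes on $(-\infty,0]$, and on $(0,\infty)$ it is continuously differentiable with $f'<0$.

Let $m$ be the median of $F$, and put $v=-f'/f$. Centered noise with a small variance $\sigma^2$ moves the quantile at $r>0$ by about $\sigma^2v(r)/2$. If $v$ decreases, these quantiles move closer together, and the spreading takes place only at the edge $r=0$. What matters is how much weight the objective gives to that edge.

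For $r\le m/2$ we have $H_F(r)=m-r$. For $r>m/2$ the window of mass $\frac12$ has a positive left endpoint, so $H_F$ is strictly increasing there. Also $H_F(m)<m$, whence $F(A_F(m))>\frac12$. It follows that $c:=c_F(\frac12)$ lies in $(m/2,m)$, and that $A_F(c)=[r_-,r_+]$ with $r_-=m-c$. Writing $a=r_+-c$ and $b=r_++c$, we obtain six points
$$r_--c<0<r_-<m,\qquad 0<a<r_+<b.\tag{3.1}$$
Locally the LMM objective depends only on the distribution function near these points, and none of them is the edge. Put
$$w_1=\frac{f(r_-)}{f(m)},\qquad w_2=\frac{f(r_+)}{f(a)-f(b)},\qquad N=f(r_-)+w_2\{f(a)+f(b)\}.$$

**Theorem 2.** *Assume (D), and let the carriers have a finite covariance matrix $\Sigma$. Then*
$$S_{\rm LMM}(F_\beta)=c-\gamma\,(\beta-\beta_0)^t\Sigma(\beta-\beta_0)+o(|\beta-\beta_0|^2),$$
*where*
$$2N\gamma=f(r_-)\{v(r_-)-v(m)\}+w_2f(a)\{v(a)-v(r_+)\}+w_2f(b)\{v(r_+)-v(b)\}.\tag{3.2}$$
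*If $f$ is strictly log-convex on $(0,\infty)$, then $\gamma>0$ and the LMM is strongly inconsistent.*

The LTM averages over many windows, some of which do end at the edge. One might expect this to protect it, but the contribution of the edge can itself have the wrong sign.

**Theorem 3.** *Assume (D) and $E|\mathbf x|^2<\infty$. If $\int f^2=\infty$ and $2v(m)>v(m/2)$, then*
$$\lim_{\beta\to\beta_0}\frac{S_{\rm LTM}(F_\beta)-S_{\rm LTM}(F)}{|\beta-\beta_0|^2}=-\infty,$$
*so the LTM is strongly inconsistent.*

**Example:** The gamma distribution with shape $k$ has $v(r)=1+(1-k)/r$, and the Weibull distribution has $v(r)=kr^{k-1}+(1-k)/r$. In both cases $rv(r)$ is strictly increasing, so $2v(m)>v(m/2)$. Moreover, $\int f^2=\infty$ for $k\le\frac12$. With gaussian carriers we conclude for both families:

- The LMM is consistent if and only if $k\ge1$.
- The LTM is consistent for $k\ge1$ and inconsistent for $k\le\frac12$, which includes $\chi_1^2$.

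By Theorem 2, the LMM is also inconsistent at every Pareto distribution.

## 4 OTHER OUTER SCORES

One could try to repair the estimator by moving $\mu$ towards the smallest inner medians, which makes it resemble the LMS. For $0<\tau<1$ consider the density
$$f_\tau(r)=\begin{cases}(1+\tau)(2r)^\tau&\text{for }0<r<\frac12,\\[2pt] 2\,\{1+(r-\frac12)/\tau\}^{-1-4\tau}&\text{for }r\ge\frac12.\end{cases}\tag{4.1}$$
It is bounded and strictly unimodal on its support. Its mode and median both equal $\frac12$.

**Theorem 4.** *For each $t_0\in(0,\frac12)$ there is a $\tau$ with the following property. If the errors have density $f_\tau$, if $E|\mathbf x|<\infty$, and if $\mu(t_0,\frac12]>0$, then for some $\gamma>0$*
$$S_\mu(F_\beta)\le S_\mu(F)-\gamma|\beta-\beta_0|$$
*in a neighborhood of $\beta_0$. Hence, for carriers with a finite mean, every estimator (1.1) is strongly inconsistent at some bounded unimodal error density.*

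**Remark:** The jump in (4.1) is not needed for inconsistency. Fix $\mu$, the carriers, and a $\beta$ with $S_\mu(F_\beta)<S_\mu(F)$. By Lemma 1(a), this inequality survives when $F$ is convolved with a gaussian of small variance. The new density is smooth and positive on $\mathbb R$. It is also unimodal, because convolution with a log-concave density preserves unimodality (Ibragimov 1956).

## 5 EXPONENTIAL ERRORS

At the exponential distribution $v$ is constant, so (3.2) vanishes. In fact, away from the edge, noise acts on this distribution as a translation, to which the objective is blind. The slope is then identified only by carriers so large that they carry a residual from the edge to one of the points (3.1).

Let $W$ be Lévy's Brownian motion on $\mathbb R^{p-1}$. This is the continuous centered gaussian process with $W(0)=0$ and $E\{W(\theta)-W(\theta')\}^2=|\theta-\theta'|$. Let $\Theta$ be its almost surely unique minimizer over the closed unit ball.

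**Theorem 5.** *Let the errors be standard exponential, and the carriers gaussian with covariance matrix $\Sigma$. Then*
$$\sqrt{\log n}\;\Sigma^{1/2}(\hat\beta_{\rm LMM}-\beta_0)\ \xrightarrow{d}\ \Big(-\log\cos\frac\pi7\Big)\,\Theta .$$
*In simple regression, $\Theta$ has the arcsine density $1/(\pi\sqrt{1-\theta^2})$ on $(-1,1)$.*

CRV compare the convergence of the LMM with that of the LMS, whose rate at smooth symmetric errors is $n^{-1/3}$ (Kim and Pollard 1990). Our proof uses the local empirical process of Kim and Pollard, but their parabolic drift is replaced by a drift that is zero inside a ball and infinite outside. Slow rates caused by a flat objective are also known for $L_1$ regression when the error density vanishes at the median (Knight 1998). Here the density is regular at all six points.

**Remark:** With exponential errors and bounded carriers, $S_{\rm LMM}(F_\beta)$ is constant near $\beta_0$, so the LMM functional does not identify the slope (see Appendix D).

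## 6 DISCUSSION

The densities (D) and (4.1) have a unique shortest interval of mass $\frac12$, of length $l$ say. For $\beta\ne\beta_0$, every interval $I$ of length $l$ then satisfies
$$F_\beta(I)=E\,F\big(I+(\beta-\beta_0)^t\mathbf x\big)<\tfrac12 .$$
So the LMS slope is Fisher consistent at all the error distributions of Theorems 2–5. It is protected by the minimization over a location, which is the step that nesting removes.

These results do not contradict the breakdown and maxbias theorems of CRV. They do limit the use of (1.1) at skewed errors, including its use as a starting value for procedures that need a consistent start.

We have not determined the size of the asymptotic bias, the behavior of the LTM for gamma shapes in $(\frac12,1)$, or the effect of inner scores other than the median. Also, the constant in Theorem 5 is only about $0.104$, and the theorem makes no claim about small samples.

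## Appendix A Proofs of Section 2

In all proofs we take $\beta_0=0$ and $\alpha=0$, and write $Z=\beta^t\mathbf x$. Thus $F_\beta(\xi)=EF(\xi+Z)$. When the carriers have a mean we center them, which does not change the objective. A superscript $s$ on $H_K$, $A_K$ or $c_K$ means that the inner level $\frac12$ is replaced by $s$.

**Proof of Lemma 1.** (a) We also let the inner level $s$ tend to $\frac12$, and allow outer scores $\mu_n\to\mu$ supported in $(0,\frac34]$.

The map $h\mapsto K[r-h,r+h]$ is continuous, and strictly increasing where its value is in $(0,1)$. Hence $H^s_{K_n}\to H_K$ pointwise, and locally uniformly by the Lipschitz property. So the law of $H^s_{K_n}$ under $K_n$ converges weakly to that of $H_K$ under $K$. The latter has connected support, so its quantile function $c_K$ is continuous on $(0,1)$. Therefore $c^s_{K_n}\to c_K$ locally uniformly on $(0,1)$. These functions are uniformly bounded on $(0,\frac34]$ for large $n$, and $\mu$ has no mass at zero, so the integrals converge.

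(b) By the Glivenko–Cantelli theorem for half-spaces, the empirical distribution of the $r_i(\beta)$ almost surely approaches $F_\beta$, uniformly in $\beta$. Also, $\beta\mapsto F_\beta$ is continuous in the supremum norm. By (a), almost surely
$$s_n(\beta_n)\to S_\mu(F_\beta)\quad\text{whenever }\beta_n\to\beta .$$
This gives the statement about limit points.

Put $M=S_\mu(F)+1$. If $s_n(\beta)\le M$, then some interval of length $2M$ contains half of the residuals. The $F_\beta$-mass of such an interval is at most $\sup_uP(|Z-u|\le M)$. By (G) and compactness of the unit sphere, this tends to zero as $|\beta|\to\infty$. Since eventually $s_n(\hat\beta_n)\le s_n(0)\le M$, the sequence $\hat\beta_n$ is bounded. □

**Proof of Theorem 1.** Fix $\beta\neq0$ and $t\in(0,\frac12]$. Put $K=F_\beta$ and $h=c_K(t)$. It suffices to show that $c_F(t)<h$.

(a) Center $F$ at zero and put $C(l)=F[-l/2,l/2]$. Since $Z$ is nondegenerate, $K(I)<C(l)$ for every interval $I$ of length $l>0$. The function $H_F$ is even and strictly increasing on $[0,\infty)$. Hence $c_F(t)=H_F(q)$, where $C(2q)=t$.

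Let $l$ be the diameter of the compact set $A_K(h)$. This set has $K$-mass at least $t$, so $l>2q$. The windows of half-width $h$ around its two extreme points both contain the median of $K$. Their union has length $2h+l$, and their intersection has length $2h-l$. Adding their masses gives
$$1\le C(2h+l)+C(2h-l)=2F[l/2-h,\ l/2+h].$$
Thus $h\ge H_F(l/2)>H_F(q)$.

(b), (c) Put $I(q)=f(F^{-1}(q))$ on $(0,1)$, and $I(0)=I(1)=0$. Since $I'=(\log f)'\circ F^{-1}$ almost everywhere, $I$ is concave (cf. Bobkov 1996). By Jensen's inequality, the density of $K$ satisfies
$$k(r)=E\,I(F(r+Z))\le I(K(r)).$$
The inequality is strict on $J=\{0<K<1\}$. In case (b) this holds because $I$ is strictly concave and $F(r+Z)$ is nondegenerate. In case (c), $I$ is affine on $(0,1]$ with $I(0)<I(0+)$, and $P(F(r+Z)=0)>0$.

The map $T=F^{-1}\circ K$ carries $K$ to $F$. It is locally absolutely continuous on $J$, with $T'=k/I(K)<1$ almost everywhere. Put $T'=0$ outside $J$. By compactness,
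$$h':=\max_{r\in A_K(h)}\max\Big\{\int_{r-h}^rT',\ \int_r^{r+h}T'\Big\}<h .$$
Now $H_F(T(r))\le h'$ for all $r\in A_K(h)\cap J$, so $c_F(t)\le h'$. □

## Appendix B Proofs of Section 3

Let $\xi_1,\dots,\xi_6$ denote the points $r_--c,\ r_-,\ m,\ a,\ r_+,\ b$. For a function $D$ put
$$\ell(D)=-\frac{w_1\{D(m)-D(r_--c)\}+w_2\{D(b)-D(a)\}+D(r_+)-D(r_-)}{N}$$
and $\omega_D(u)=\max_j\sup_{|\xi-\xi_j|\le u}|D(\xi)-D(\xi_j)|$.

**Lemma 2.** *Assume (D). Fix $0<\rho<\min_j|\xi_j|$ and put $U=\bigcup_j[\xi_j-\rho,\xi_j+\rho]$. There are constants $\eta,C>0$ with the following property. Let $K$ be any distribution function and $s,t$ any levels, and write*
$$D=K-F,\qquad \varepsilon=|s-\tfrac12|+|t-\tfrac12|,\qquad \Delta=\sup_U|D|+\varepsilon .$$
*If $\sup_{\mathbb R}|D|+\varepsilon\le\eta$, then*
$$|c_K^s(t)-c-\ell(D)|\le C\{\omega_D(C\Delta)+\Delta^2+\varepsilon\}.$$

**Proof.** Put $g(r,h)=F[r-h,r+h]-\frac12$. Then $g(\cdot,c)$ is positive on $(r_-,r_+)$, negative outside $[r_-,r_+]$, and tends to $-\frac12$ at infinity. Near $(r_\pm,c)$ the function $g$ is $C^2$, with
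$$\nabla g(r_-,c)=(f(m),\,f(m)),\qquad \nabla g(r_+,c)=(f(b)-f(a),\ f(a)+f(b)).$$

Fix small neighborhoods of $r_\pm$, then restrict $h$ to a small neighborhood of $c$, and then take $\eta$ small. Outside the neighborhoods of $r_\pm$, the set $A^s_K(h)$ agrees with $[r_-,r_+]$. Inside them, $K[r-h,r+h]-s=g(r,h)+O(\Delta)$, and $|\partial g/\partial r|$ is bounded away from zero. So $A_K^s(h)$ lies between two intervals whose endpoints are within $O(\Delta)$ of those of $A_F(h)$. Consequently
$$K(A^s_K(h))-t=F(A_F(h))-\tfrac12+O(\Delta).$$
The derivative of $F(A_F(h))$ at $h=c$ is $N>0$. Therefore $c^s_K(t)=c+O(\Delta)$, which also settles the case $\Delta=0$.

Now let $h-c=O(\Delta)$, so that only the points $r=r_\pm+O(\Delta)$ remain in doubt. Put $R=\omega_D(C\Delta)+\Delta^2+\varepsilon$ with $C$ large. A Taylor expansion of $g$ shows that $A_K^s(h)$ lies between two intervals with endpoints
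$$r_--(h-c)-\frac{D(m)-D(r_--c)}{f(m)}+O(R)$$
and
$$r_++\frac{\{f(a)+f(b)\}(h-c)+D(b)-D(a)}{f(a)-f(b)}+O(R).$$
Taking their $K$-masses gives
$$K(A_K^s(h))-t=N\{h-c-\ell(D)\}+O(R).$$
The left side is nonnegative at $h=c_K^s(t)$ and negative for smaller $h$. This proves the lemma. □

**Proof of Theorem 2.** Put $\sigma^2=EZ^2$, which by (G) is of exact order $|\beta|^2$. For $\xi$ in a compact set not containing $0$, the quotient
$$z^{-2}\{F(\xi+z)-F(\xi)-f(\xi)z-f'(\xi)z^2/2\}$$
is bounded, and tends to zero uniformly as $z\to0$. By dominated convergence,
$$F_\beta(\xi)-F(\xi)=\tfrac12\sigma^2f'(\xi)+o(\sigma^2)\tag{B.1}$$
uniformly on such sets. Lemma 2 gives $S_{\rm LMM}(F_\beta)=c+\frac12\sigma^2\ell(f')+o(\sigma^2)$. Substituting $f'=-fv$ on $(0,\infty)$ and $f(r_+)=w_2\{f(a)-f(b)\}$ yields (3.2). If $v$ is strictly decreasing, all three terms of (3.2) are positive by (3.1). □

**Proof of Theorem 3.** Put $K=F_\beta$, $\sigma^2=EZ^2$ and $J_K(h)=\int(h-H_K)_+\,dK$. Since $J_K(h)=\int_0^1(h-c_K(t))_+dt$, we have
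$$S_{\rm LTM}(K)=2\int_0^{1/2}c_K(t)\,dt\ \ge\ h-2J_K(h),$$
with equality at $h=c_K(\frac12)$. The same inequality holds for $F$. From now on take $h=c_K(\frac12)$, so that
$$S_{\rm LTM}(K)-S_{\rm LTM}(F)\le2\{J_F(h)-J_K(h)\}.\tag{B.2}$$
As $\beta\to0$, Lemma 1 gives $h\to c\in(m/2,m)$, and the median $m_K$ of $K$ tends to $m$.

*Step 1: rewriting $J_K$.* The function $(h-H_K)_+$ is 1-Lipschitz. Its support lies in $[m_K-h,m_K+h]$, and hence in a fixed compact subset of $(0,\infty)$. By partial integration and (B.1), replacing $dK$ by $dF$ changes $J_K(h)$ by $O(\sigma^2)$.

Next, $(h-H_K(r))_+$ is the length of the set of $u$ with $H_K(r)\le r-u\le h$. Put $b_K(u)=K^{-1}(K(u)+\frac12)$, read as $\infty$ if $K(u)\ge\frac12$. The condition on $u$ says that $(u+b_K(u))/2\le r\le u+h$. By Fubini's theorem,
$$J_K(h)=\int\Big[F(u+h)-F\Big(\frac{u+b_K(u)}2\Big)\Big]_+du+O(\sigma^2).$$
The integrand vanishes unless $b_K(u)<u+2h$. For small $\beta$ this forces $u>m_K-2h$ and $K(u)\le K(4m)-\frac12$. So we may integrate over a fixed interval $[u_0,u_1]$ with $-m<u_0<0<u_1<m$.

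On this interval, both $b_K(u)$ and $(u+b_K(u))/2$ stay in a compact subset of $(0,\infty)$. Put
$$B(q)=F^{-1}(q+\tfrac12),\qquad \Lambda(u,q)=F\Big(\frac{u+B(q)}2\Big).$$
Then (B.1) gives $b_K(u)=B(K(u))+O(\sigma^2)$, and hence
$$J_K(h)=\int_{u_0}^{u_1}[F(u+h)-\Lambda(u,K(u))]_+\,du+O(\sigma^2).\tag{B.3}$$
The same formula holds, without remainder, with $F$ in place of $K$.

*Step 2: reduction to the edge.* The function $\Lambda$ is $C^2$ near $(0,0)$, and
$$\Lambda_q=\frac{f((u+B(q))/2)}{2f(B(q))},\qquad \Lambda_{qq}(0,0)=\frac{f(m/2)}{4f(m)^2}\{2v(m)-v(m/2)\}>0 .$$
Also $\Lambda(0,0)=F(m/2)<F(c)$. Choose small $\rho,\kappa>0$ such that on $[-\rho,\rho]\times[0,F(2\rho)]$ we have $\Lambda_{qq}\ge2\kappa$, as well as $\Lambda(u,q)<F(u+h)$ for all $h$ near $c$.

Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(-\rho,\rho)$ and equal to one near zero. Away from zero, $K-F=O(\sigma^2)$. So (B.3) gives
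$$J_F(h)-J_K(h)=\int\chi(u)\{\Lambda(u,K(u))-\Lambda(u,F(u))\}\,du+O(\sigma^2).\tag{B.4}$$

*Step 3: convexity.* Put $\tilde F=\min(F,F(2\rho))$ and $Q_u=\tilde F(u+Z)$. By Chebyshev's inequality, $EQ_u=K(u)+O(\sigma^2)$ uniformly for $|u|\le\rho$. Since $\Lambda_{qq}\ge2\kappa$,
$$\Lambda(u,K(u))\le E\Lambda(u,Q_u)-\kappa\operatorname{Var}Q_u+O(\sigma^2).$$
The function
$$\Gamma(z)=\int\chi(u)\Lambda(u,\tilde F(u+z))\,du=\int\chi(u-z)\Lambda(u-z,\tilde F(u))\,du$$
has a bounded second derivative, as the last expression shows. Because $EZ=0$, we have $E\Gamma(Z)-\Gamma(0)=O(\sigma^2)$. Combining this with (B.2) and (B.4),
$$S_{\rm LTM}(K)-S_{\rm LTM}(F)\le O(\sigma^2)-2\kappa\int\chi(u)\operatorname{Var}Q_u\,du .$$
For $0<u<\rho$, dominated convergence gives $\sigma^{-2}\operatorname{Var}Q_u\to f(u)^2$. Since $f$ is decreasing and $\int f^2=\infty$, we have $\int\chi f^2=\infty$. Fatou's lemma completes the proof. □

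## Appendix C Proof of Section 4

**Proof of Theorem 4.** Here $m=\frac12$ and $f=f_\tau\le2$.

*Step 1: the shape of $H_F$.* The intervals of mass $\frac12$ are $[u,b(u)]$ with $u<m$. For $u\le0$ we have $b(u)=m$. On $(0,m)$, the derivative $b'(u)=f(u)/f(b(u))$ increases strictly from $0$ to $\infty$. Thus $H_F(r)=m-r$ for $r\le\frac14$, and $H_F$ first decreases strictly and then increases strictly.

For $t\in(0,\frac12]$ put $h=c_F(t)$. It follows that $A_F(h)$ is an interval $[r_-,r_+]$ of mass $t$, that $H_F<h$ in its interior, and that $f(r_+-h)>f(r_++h)$. Since $H_F(0)=m$ and $H_F(m)<m$, we have $c_F(\frac12)<m$. Therefore $r_-\ge m-c_F(\frac12)>0$.

As $\tau\to0$, the mass $F[t_0/2,\frac12+t_0/2]$ tends to $\frac12-t_0/2$. Fix $\tau$ so small that this mass is below $\frac12$. Then
$$\tfrac14\in A_F(\tfrac14)\subset[\tfrac14,\ \tfrac14+t_0/2].$$
Hence $c_F(t)>\frac14$ for $t>t_0$, and $r_-\le\frac14+t_0/2<m$ for all $t$. The function $r-H_F(r)$ is continuous and below $m$ on the compact set $A_F(c_F(\frac12))$. So there is a $\rho>0$, independent of $t\le\frac12$, with
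$$r_-\le m-2\rho\qquad\text{and}\qquad r_+-h\le m-2\rho .$$

*Step 2: the effect of noise.* Put $K=F_\beta$ and $\delta=E|Z|$, which is of exact order $|\beta|$. The density has a jump of size $j=1-\tau$ at $m$, and $f-j1_{[m,\infty)}$ is bounded and uniformly continuous. Hence, uniformly in $\xi$,
$$K(\xi)-F(\xi)=j\,\psi(\xi-m)+o(\delta),\qquad \psi(\xi)=E(\xi+Z)_+-\xi_+ .$$
Here $\psi(0)=\delta/2$ and $0\le\psi(\xi)\le E|Z|1(|Z|>|\xi|)$. So there is an $\eta=o(\delta)$ such that
$$K(I)\ge F(I)-\eta\quad\text{for all intervals $I$ with left endpoint at most }m-\rho.\tag{C.1}$$

*Step 3: no $c_F(t)$ increases to first order.* Let $\lambda>0$ be the infimum of $f$ on $[m-c_F(\frac12),2]$, and put $\eta'=\eta/\lambda$. A window of half-width $h+\eta'$ centered in $[r_-,r_++\eta']$ contains $[r-h,r+h+\eta']$ for some $r\in[r_-,r_+]$. By (C.1), its $K$-mass is at least $\frac12+\lambda\eta'-\eta=\frac12$. Likewise $K[r_-,r_++\eta']\ge t$. Therefore
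$$\sup_{0<t\le1/2}\{c_K(t)-c_F(t)\}\le\eta'=o(\delta).\tag{C.2}$$

*Step 4: a first-order decrease for $t>t_0$.* Fix $t\in(t_0,\frac12]$. Then $h>\frac14$, so $r_-+h=m$ and $r_--h<0$. Put $\epsilon=j\delta/8$ and $h'=h-\theta\epsilon$, with $\theta\in(0,\frac12)$ to be chosen.

The density of $K$ is at most $2$, so $K(m-\epsilon)\ge\frac12+2\epsilon-o(\delta)$. At any fixed negative point, $K=o(\delta)$. Hence, for small $\beta$, the set $A_K(h')$ contains all $r\ge r_--\epsilon/2$ in a fixed neighborhood of $r_-$.

On a fixed left neighborhood of $r_+$, we have $F[r-h,r+h]\ge\frac12+\kappa(r_+-r)$ for some $\kappa>0$. There (C.1) gives
$$K[r-h',r+h']\ge\tfrac12+\kappa(r_+-r)-4\theta\epsilon-\eta .$$
Between the two neighborhoods, the window masses exceed $\frac12$ by a fixed amount. Thus for small $\beta$,
$$A_K(h')\supset[r_--\epsilon/2,\ r_+-5\theta\epsilon/\kappa].$$
By (C.1), this interval has $K$-mass at least $t+f(r_-)\epsilon/2-10\theta\epsilon/\kappa-o(\delta)$. If $\theta<\kappa f(r_-)/20$, this eventually exceeds $t$, and then $c_K(t)\le c_F(t)-\theta j\delta/8$.

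Finally, (C.2) allows us to apply Fatou's lemma along any sequence $\beta\to0$. Since $\mu(t_0,\frac12]>0$, we obtain $\limsup\{S_\mu(K)-S_\mu(F)\}/\delta<0$. Every outer score satisfies $\mu(t_0,\frac12]>0$ for some $t_0$, which gives the last assertion. □

## Appendix D Proofs of Section 5

**Proof of Theorem 5.** By equivariance we may take standard gaussian carriers. Put $\sigma=|\beta|$.

*Step 1: the six points.* With $z=e^c$, the defining equations are
$$e^{-r_-}=z/2,\qquad e^{-r_+}(z-z^{-1})=\tfrac12,\qquad e^{-r_-}-e^{-r_+}=\tfrac12 .$$
They give $z^3-z^2-2z+1=0$, whose only root above one is $2\cos(\pi/7)$. So $r_-=-\log\cos(\pi/7)$, and
$$(\xi_1,\dots,\xi_6)\approx(-0.485,\ 0.104,\ 0.693,\ 0.325,\ 0.914,\ 1.503).$$
These points are distinct, and $r_-$ is the one nearest to zero. Write $\ell(D)=\sum_j\lambda_jD(\xi_j)$. The coefficient of $D(r_-)$ is $1/N>0$.

*Step 2: the drift.* We subtract $\sigma^2/2$ from all residuals, which leaves $s_n$ unchanged. Their distribution function becomes $E(1-e^{-\xi}M)_+$, where $M=e^{-Z-\sigma^2/2}$ has mean one. Its difference from $F$ is
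$$D_\sigma(\xi)=E(e^{-\xi}M-1)_+\quad(\xi>0),\qquad D_\sigma(\xi)=E(1-e^{-\xi}M)_+\quad(\xi<0).\tag{D.1}$$
Differentiating gives $|D_\sigma'(\xi)|=e^{-\xi}\,\Phi(-|\xi|/\sigma+\operatorname{sign}(\xi)\,\sigma/2)$, and $D_\sigma$ vanishes at $\pm\infty$. So as $\sigma\to0$, both $D_\sigma(\xi)$ and $|D'_\sigma(\xi)|$ are of the form
$$\exp\{-(\xi^2+o(1))/(2\sigma^2)\},$$
locally uniformly in $\xi\ne0$.

Put $d(\sigma)=D_\sigma(r_-)$. This function is increasing, because $M$ can be realized as a martingale in $\sigma^2$. Take $\rho=r_-/10$ in Lemma 2. Since $0.9^2>4/5$, for small $\sigma$ we have
$$\sup_U(|D_\sigma|+|D_\sigma'|)\le d(\sigma)^{4/5},\qquad \ell(D_\sigma)=(1+o(1))\,d(\sigma)/N .\tag{D.2}$$
With $\gamma_n=r_-/\sqrt{\log n}$, we also have, for each fixed $u>0$,
$$d(u\gamma_n)=n^{-1/(2u^2)+o(1)}.\tag{D.3}$$

*Step 3: expansion of the objective.* Let $V_{n,\beta}$ be the empirical distribution function of the shifted residuals minus its expectation. Half-spaces form a Vapnik–Chervonenkis (VC) class, so $\sup_{\beta,\xi}|V_{n,\beta}(\xi)|=O_P(n^{-1/2})$. Put
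$$\omega_n(u)=\sup_\beta\sup_{|\xi-\xi'|\le u}|V_{n,\beta}(\xi)-V_{n,\beta}(\xi')|.$$
Over a VC class of sets of probability at most $q_n=n^{-1/5}$, empirical and true probabilities differ by $o_P(\sqrt{q_n/n}\,\log n)$ (Pollard 1984, Theorem II.37). The residuals have density at most one, so
$$\omega_n(n^{-1/5})=o_P(n^{-3/5}\log n).\tag{D.4}$$

Apply Lemma 2 with $D=D_\sigma+V_{n,\beta}$, $s=([n/2]+1)/n$ and $t=h_p/n$. Then $\varepsilon=O(1/n)$ and $\Delta\le d(\sigma)^{4/5}+O_P(n^{-1/2})$. By (D.2),
$$\omega_D(C\Delta)+\Delta^2\le O(d(\sigma)^{8/5})+\omega_n(C\Delta)+O_P(1/n).$$
Hence there is a $\sigma_0>0$ such that, with probability tending to one and uniformly for $\sigma\le\sigma_0$,
$$s_n(\beta)=c+\Pi_n(\beta)+\ell(V_{n,\beta})+R_n(\beta),\tag{D.5}$$
where
$$\frac{d(\sigma)}{2N}\le\Pi_n(\beta)\le\frac{2d(\sigma)}N,\qquad |R_n(\beta)|\le C\omega_n(C\Delta)+O_P(1/n).$$

*Step 4: localization.* Put $\hat\theta_n=\hat\beta_n/\gamma_n$, let $B_u$ be the closed ball of radius $u$, and fix $0<\epsilon<0.2$.

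The last two terms of (D.5) are uniformly $O_P(n^{-1/2})$. For $(1+\epsilon)\gamma_n\le\sigma\le\sigma_0$, the term $\Pi_n$ is of larger order by (D.3). On this range, therefore, $s_n(\beta)>s_n(0)$ with probability tending to one. Together with Theorem 1(c), this gives $P(\hat\theta_n\in B_{1+\epsilon})\to1$.

For $\sigma\le1.2\gamma_n$ we eventually have $d(\sigma)\le n^{-1/3}$. Hence $C\Delta\le n^{-1/5}$ with probability tending to one. By (D.4) and (D.5), uniformly on $B_{1.2}$,
$$\sqrt{n/\gamma_n}\,\{s_n(\gamma_n\theta)-s_n(0)\}=W_n(\theta)+\tilde\Pi_n(\theta)+o_P(1).\tag{D.6}$$
Here $W_n(\theta)=\sqrt{n/\gamma_n}\;\ell(V_{n,\gamma_n\theta}-V_{n,0})$ and $\tilde\Pi_n\ge0$. By (D.3), $\tilde\Pi_n\to0$ uniformly on $B_{1-\epsilon}$.

*Step 5: the limit process.* The process $W_n$ is the standardized empirical process of the functions
$$g_{n,\theta}=\gamma_n^{-1/2}\sum_j\lambda_j\big\{1(e\le\xi_j+\gamma_n\theta^t\mathbf x+\gamma_n^2|\theta|^2/2)-1(e\le\xi_j)\big\},\qquad\theta\in B_{1.2}.$$
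Each summand ranges over a VC class of fixed index. An envelope is
$$C\gamma_n^{-1/2}\sum_j1\big(|e-\xi_j|\le2\gamma_n(|\mathbf x|+1)\big).$$
It has bounded second moment and is uniformly $o(\sqrt n)$. Furthermore, $Eg_{n,\theta}\to0$ and $E(g_{n,\theta}-g_{n,\theta'})^2\le C|\theta-\theta'|$.

Products of summands with different $j$ vanish unless $\gamma_n|\mathbf x|$ exceeds a fixed constant, which has probability $o(\gamma_n)$. Therefore
$$E(g_{n,\theta}-g_{n,\theta'})^2\to\kappa^2|\theta-\theta'|,\qquad \kappa^2=\sqrt{2/\pi}\,\sum_j\lambda_j^2f(\xi_j)>0 .$$
These are the entropy, envelope, Lindeberg, continuity and covariance conditions of the central limit theorem for classes changing with $n$ (van der Vaart and Wellner 1996, Theorem 2.11.22). Thus $W_n\to\kappa W$ weakly in $\ell^\infty(B_{1.2})$.

*Step 6: the minimizer.* A continuous gaussian process on a compact metric space whose increments have nonzero variance almost surely has a unique minimizer (Kim and Pollard 1990, Lemma 2.6). So $\Theta$ is well defined.

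Let $\mathcal C$ be a closed set. By Steps 4 and 5,
$$\limsup_nP(\hat\theta_n\in\mathcal C)\le P\Big(\inf_{\mathcal C\cap B_{1+\epsilon}}W\le\inf_{B_{1-\epsilon}}W\Big).$$
As $\epsilon\downarrow0$, the right side decreases to $P(\inf_{\mathcal C\cap B_1}W\le\inf_{B_1}W)=P(\Theta\in\mathcal C)$. By the portmanteau theorem, $\hat\theta_n\to\Theta$ in distribution.

In simple regression, $W(\cdot)-W(-1)$ is an ordinary Brownian motion on $[-1,1]$. The location of its minimum follows Lévy's arcsine law. □

**Proof of the remark in Section 5.** Subtract $\log Ee^{-Z}$ from the residuals. Then (D.1) holds with $M=e^{-Z}/Ee^{-Z}$. For bounded carriers, $M\to1$ uniformly as $\beta\to0$, so the difference (D.1) vanishes on $U$ for small $\beta$. Lemma 2 with $\Delta=0$ gives $S_{\rm LMM}(F_\beta)=c$. □
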